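# The optimal accuracy exponent for decomposing a production-transportation problem with few concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmberg and Tuy solve the production-transportation problem with stochastic demand by branching on the variables with concave costs and bounding with convex subproblems. We determine how far this can be improved when a fixed number $k\ge2$ of factories have concave costs and any number of other factories have linear costs. The permitted error is $\varepsilon$ times the product of the largest shortage cost and the total capacity. Rectangular branch and bound with chord bounds may need of the order of $\varepsilon^{-k/2}$ subproblems. We show that $O(\varepsilon^{-(k-1)/2})$ suffice and that this exponent cannot be lowered. The lower bound is unconditional for methods that see the network only through the optimal values and production levels of subproblems. For the running time of arbitrary algorithms it holds under the strong exponential time hypothesis, and under a weaker hypothesis on circuit satisfiability. The hard instances have identical quadratic concave costs, deterministic demand, and a number of linear factories that is polylogarithmic in $1/\varepsilon$.

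**Key words.** transportation – d.c. functions – decomposition methods – lower bounds – Monge matrices

## 1. Introduction

When production has economies of scale and demand is uncertain, planning production and shipments together means minimizing a sum of concave, linear and convex costs. Holmberg and Tuy [8] gave a convergent method for this problem. It partitions the space of the variables with concave costs into rectangles, and solves a convex stochastic transportation problem on each. A factory with linear cost is never branched on, and several of their test problems contain such factories. The dimension of the search is thus the number $k$ of factories with concave costs.

The error of a chord is quadratic in the length of its interval, so $\varepsilon^{-k/2}$ is the natural number of subproblems for accuracy $\varepsilon$. This count makes no use of the transportation structure. One may hope that the structure permits a much smaller one.

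We show that it lowers the exponent by exactly one half. For fixed $k\ge 2$, with the number of linear factories unrestricted, we prove the following.

- $O(\varepsilon^{-(k-1)/2})$ subproblems suffice (Theorem 1).
- A method that uses only optimal values and production levels of subproblems, as the method of [8] does, needs $\varepsilon^{-(k-1)/2+o(1)}$ of them (Theorem 2).
- An arbitrary algorithm with a smaller exponent, and polynomial dependence on the input length, would give an exponential speedup for satisfiability of circuits of polynomial size and polylogarithmic depth (Theorem 3).

The lower bounds are the main results. The obstacle is that equilibrium prices in a transportation network are monotone in the production prices, while the binary digits of a number are not monotone in that number. We build a small network that nevertheless reads off the digits of $k-1$ production prices, as long as the sum of all $k$ prices is held constant. It then evaluates a given circuit on these digits, with almost no loss of precision.

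Section 2 states the problem and the models of computation. Section 3 gives the solution method and Section 4 the lower bounds. Earlier work is discussed in Section 5. Section 6 gives an example on which rectangular branching misses the optimal exponent, and Section 7 concludes.

## 2. The problem

There are $m$ factories and $n$ customers. The problem of [8] is

$$
\begin{aligned}
v^*=\min\ &\sum_{i,j}c_{ij}x_{ij}+\sum_i g_i(z_i)+\sum_j f_j(y_j)\\
\text{s.t. }&\sum_i x_{ij}=y_j,\quad \sum_j x_{ij}=z_i\le S_i,\quad x_{ij}\ge0 .
\end{aligned}\qquad[\mathrm P]
$$

We take $c_{ij}\ge0$. Each $g_i$ is concave and nondecreasing with $g_i(0)=0$, and may jump at the origin. **For $i>k$ the cost $g_i$ is linear.** Throughout, $k\ge2$ is fixed, and constants may depend on it.

The expected shortage and holding cost $f_j$ is convex on $[0,\infty)$. Its slopes are at least $-\xi$, where $\xi>0$ is the largest unit shortage cost. Deterministic demand is a special case.

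Let $\Omega=\prod_{i\le k}[0,S_i]$ and $g(z)=\sum_{i\le k}g_i(z_i)$. For $z\in\Omega$, let $\varphi(z)$ be the least total of all other costs when the first $k$ factories produce $z$. Then $\varphi$ is convex and $v^*=\min_\Omega(\varphi+g)$. For $u\in\mathbb R^k$,

$$V(u)=\min\{\varphi(z)+u\cdot z: z\in\Omega\}\qquad[\mathrm{STP}]$$

is a stochastic transportation problem.

**Definition 1.** *Let $S_{TOT}=\sum_{i\le m}S_i$ and $\Delta=\xi S_{TOT}$. A point $z\in\Omega$ is $\varepsilon$-optimal if $\varphi(z)+g(z)\le v^*+\varepsilon\Delta$.*

**Definition 2.** *A decomposition method is given $\varepsilon$, $\xi$, $S_{TOT}$, $\Omega$ and $g_1,\dots,g_k$. Its only access to the other data is by calls. A call specifies a rectangle $M\subseteq\Omega$, possibly a point, and a vector $\gamma\in\mathbb R^k$. It returns the minimum of $\varphi(z)+\gamma\cdot z$ over $M$ and some minimizer.*

The method of [8] is of this kind, with $\gamma$ the vector of chord slopes. The definition allows unlimited computation between calls.

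For running times we assume that $f_j$ and $g_i$ are piecewise quadratic with rational data, and we write $L$ for the input length. We use the following form of a hypothesis studied in [1].

**(H)** There is no $\delta>0$ such that, for every class of Boolean circuits with $\nu$ inputs, size $\nu^{O(1)}$ and depth $(\log\nu)^{O(1)}$, satisfiability can be decided in time $O(2^{(1-\delta)\nu})$.

The strong exponential time hypothesis [9] makes the same assertion for formulas in conjunctive normal form of bounded clause length. It therefore implies (H).

## 3. Solution method

We replace each concave cost by a minimum of a few lines, and then avoid trying all combinations of lines.

Let $0<\varepsilon\le1$ and $N=\lceil\varepsilon^{-1/2}\rceil$. For each $i\le k$ take the following $2N+2$ lines:

- the line $\xi z$;
- the lowest lines above $g_i$ with slopes $0,\xi/N,\dots,\xi$;
- the tangents to $g_i$ at $S_i/N,2S_i/N,\dots,S_i$, with the left derivatives as slopes.

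Let $\hat g_i$ be their minimum.

**Proposition 1.** *On $[0,S_i]$ we have $\min\{g_i(z),\xi z\}\le\hat g_i(z)\le g_i(z)+\xi S_i/N^2$.*

*Proof.* Only the second inequality needs proof, and only for $z>0$. Let $s$ be the left derivative at $z$. If $s>\xi$, then $g_i(z)\ge\xi z\ge \hat g_i(z)$. Suppose $s\le\xi$. A line of slope $s'$ supporting $g_i$ at $z'$ exceeds $g_i(z)$ at $z$ by at most $(s-s')(z'-z)$.

Let $z'$ be the first grid point with $z'\ge z$, and let $s''$ be the largest grid slope with $s''\le s$. The line of slope $s''$ touches $g_i$ at some $z''\ge z$. If $z''\le z'$, use this line. Otherwise the tangent at $z'$ has slope in $[s'',s]$, and we use the tangent. In both cases the excess is at most $(\xi/N)(S_i/N)$. □

**Proposition 2.** *$V(u)+V(u')\le V(u\vee u')+V(u\wedge u')$, where $\vee$ and $\wedge$ denote the componentwise maximum and minimum.*

*Proof.* Extend $u$ and $u'$ to $\mathbb R^m$ by the unit costs of the linear factories. The function $\psi_j(t)=\min\{f_j(y)+ty:0\le y\le S_{TOT}\}$ is nondecreasing. Dualizing the capacity constraints gives

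$$V(u)=\max_{p\ge u}\Big\{\sum_j\min_i\psi_j(p_i+c_{ij})-\sum_iS_i(p_i-u_i)\Big\}.$$

Let $p,p'$ be optimal for $u,u'$. Then $p\vee p'$ and $p\wedge p'$ are feasible for $u\vee u'$ and $u\wedge u'$. The term of customer $j$ at $p\wedge p'$ is the smaller of its values at $p$ and $p'$. At $p\vee p'$ it is at least the larger. The total of the linear terms is unchanged. □

Give a choice of one line per factory the value $V(u)$ plus the sum of the intercepts, where $u$ is the vector of slopes. Fix the lines of factories $3,\dots,k$. Arrange the values in a matrix, with rows ordered by increasing $u_1$ and columns by decreasing $u_2$. By Proposition 2 this is a Monge matrix. The algorithm of [2] finds all row minima of a Monge matrix of order $2N+2$ by evaluating $O(N)$ entries.

**Algorithm 1.**

(i) For each choice of lines for factories $3,\dots,k$, find the smallest entry of the matrix by [2].

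(ii) Take a solution $z$ of [STP] for the smallest entry found. Reset $z_i$ to $0$ whenever $g_i(z_i)>\xi z_i$, and return $z$.

**Theorem 1.** *Algorithm 1 is a decomposition method that finds an $\varepsilon$-optimal point with $O(\varepsilon^{-(k-1)/2})$ calls. For rational piecewise quadratic data it runs in time $(L+\log(1/\varepsilon))^{O(1)}\varepsilon^{-(k-1)/2}$.*

*Proof.* There are $(2N+2)^{k-2}$ matrices, each needing $O(N)$ calls. The smallest entry equals $\min_\Omega(\varphi+\sum\hat g_i)$, which is at most $v^*+\varepsilon\Delta$ by Proposition 1. Cancelling the shipments of factory $i$ raises $\varphi$ by at most $\xi z_i$. By the first inequality of Proposition 1, the returned point therefore costs no more than the smallest entry. For piecewise quadratic data each call is a convex quadratic program, which can be solved exactly in polynomial time [10]. □

## 4. Lower bounds

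We turn a Boolean circuit $\Phi$ into an instance of [P]. The circuit consists of negations and $\tau$ two-input AND gates. The depth of a gate is the largest number of AND gates on a path ending with it, and $T$ is the largest depth. There are $\nu=(k-1)D$ inputs, written

$$X_{id}\qquad(1\le i<k,\ \ h\le d<H),\qquad h=2k,\quad H=h+D .$$

Put

$$\kappa=2k+4\nu+4\tau,\qquad \omega_e=2(2\kappa+1)^{T+k+2-e},\qquad K=2k\omega_0 .$$

Let $r$ be the least positive integer with $2^r\ge8(H+r)K^2$, and put

$$J=H+r,\qquad a_d=2^{J-d},\qquad W=a_0,\qquad R=a_H=2^r .$$

Thus

$$JK^2\le R/8. \tag{1}$$

We first construct a linear program in node potentials. Its dual will give the transportation problem. A node and its potential are denoted by the same symbol. There is a *ground* node with potential $0$, and there are $k$ *terminals*, whose potentials are constrained by $u\in\mathcal U=[-W/2,W/2]^k$. Every other potential is constrained to $[-W,W]$. A feasible assignment of potentials is a *state*. The objective function is affine and is called the *energy*.

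**Ladders.** A ladder on two nodes $p_0,q_0$ has new nodes $p_d,q_d$ for $d=1,\dots,J$. With $w_d=p_d-q_d$, its constraints are

$$p_d\ge\max(p_{d-1},q_{d-1})-a_d/2,\qquad q_d\le\min(p_{d-1},q_{d-1})+a_d/2, \tag{2}$$

and $w_J\le1$. Its energy is $\sum_{d=1}^J(2a_dw_d+a_d^2)$. The two slacks in (2) add up to $\sigma_d=w_d+a_d-|w_{d-1}|$. The ladder is *tight* if equality holds throughout (2).

**Lemma 1.** *(a) In any state the energy of a ladder is at least $w_0^2-1+\sum_d\sigma_d^2$.*

*(b) If $|w_0|\le W$, the tight ladder has energy at most $w_0^2$, and*

$$p_d+q_d=p_0+q_0,\qquad w_d=|w_{d-1}|-a_d,\qquad |w_d|\le a_d,$$

$$|w_d|+|w_H|\ge R\quad(d<H). \tag{3}$$

*Proof.* The energy equals

$$\sum_d\big[(|w_{d-1}|+\sigma_d)^2-w_d^2\big]=w_0^2-w_J^2+\sum_d\big(2\sigma_d|w_{d-1}|+\sigma_d^2\big).$$

In a state $-1\le w_J\le1$, which gives (a). The same identity gives the energy bound in (b). The next three relations follow by induction from $a_{d-1}=2a_d$. Finally, in a tight ladder the map $w_d\mapsto w_H$ is 1-Lipschitz and sends $0$ to $\pm a_H$. This gives (3). □

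**The frame.** By Lemma 1, a ladder behaves like a unit resistor. We join ladders into a network. For each $i=1,\dots,k$ add nodes $s_i,t_i$ and place

- one ladder on each of $(u_i,0)$, $(s_i,u_i)$ and $(s_i,t_i)$;
- $k-2$ ladders on $(s_i,0)$;
- one ladder on $(t_i,u_{i'})$ for each $i'\ne i$.

There are $2k^2$ ladders. Those on $(s_i,t_i)$ with $i<k$ are the *reading ladders*, and we write $p_{id},q_{id},w_{id}$ for their variables.

Let $U=\sum_iu_i$, $\mu_i=(s_i+t_i)/2$ and $w_{i0}=s_i-t_i$, and let $|\cdot|$ be the Euclidean norm. The sum of $w_0^2$ over all ladders is

$$(k+1)|u|^2+\sum_{i=1}^k\Big[2(k-1)\mu_i^2-2\mu_iU+\tfrac{k+1}2w_{i0}^2-w_{i0}(2u_i-U)\Big]. \tag{4}$$

For fixed $u$ it is least at

$$\bar\mu_i=\frac U{2(k-1)},\qquad \bar w_{i0}=\frac{2u_i-U}{k+1}, \tag{5}$$

that is, at

$$\bar s_i=\frac{ku_i+(U-u_i)}{k^2-1},\qquad \bar t_i=\frac{u_i+k(U-u_i)}{k^2-1}.$$

The minimum is

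$$Q(u)=A|u|^2-BU^2,\qquad A=k+1-\frac2{k+1},\qquad B=\frac{k^2-2k+2}{k^2-1}\ge\frac12 .$$

Since (4) is a sum of squares that includes every $u_i^2$, we have $Q(u)\ge|u|^2$ on $\mathbb R^k$.

The *tight state of $u$* has $s=\bar s$, $t=\bar t$ and all ladders tight. We mark its potentials by bars. The formulas for $\bar s_i$ and $\bar t_i$ have nonnegative coefficients with sum at most 1. Hence, by Lemma 1(b), the tight state is feasible for $u\in\mathcal U$. Its potentials are 1-Lipschitz functions of $u$ in the maximum norm.

For a state with terminal potentials $u$, let $\rho$ be the largest absolute deviation of a potential on a reading ladder from its value in the tight state of $u$.

**Lemma 2.** *The total energy of the ladders is at most $Q(u)$ in the tight state, and at least $Q(u)-2k^2+\rho^2/(J+1)$ in every state.*

*Proof.* The first claim follows from Lemma 1(b). Expression (4) is at least $Q(u)+|s-\bar s|^2+|t-\bar t|^2$. Maxima and minima are nonexpansive, so deviations on reading ladder $i$ are at most

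$$\max(|s_i-\bar s_i|,|t_i-\bar t_i|)+\sigma_1+\dots+\sigma_J .$$

Now apply Lemma 1(a) and the Cauchy–Schwarz inequality. □

Each $u\in\mathcal U$ encodes an assignment $\chi(u)$, in which $X_{id}$ is true if and only if $\bar w_{id}\ge0$.

**Lemma 3.** *For every assignment $\chi$ there is a point $u^\chi\in\mathcal U$ with $\chi(u^\chi)=\chi$, coordinate sum $0$, and $\bar w_{iH}=0$ for all $i<k$. If $\chi(u)=\chi$, then on levels $h,\dots,H+1$ of the reading ladders the tight states of $u$ and $u^\chi$ differ by at most*

$$\tfrac12|U|+\tfrac12\max_{i<k}|\bar w_{iH}(u)| .$$

*Proof.* Put $w_{iH}=0$. For $d=H-1,\dots,h$ put $w_{id}=\pm(w_{i,d+1}+a_{d+1})$, with the plus sign when $X_{id}$ is true. Then $|w_{id}|\le a_d$ by induction. Let $w_{i0}=a_h-w_{ih}\in[0,2a_h]$.

A tight ladder starting from $w_{i0}$ has difference $w_{i0}-a_1$ on level 1 and $a_d-w_{i0}$ on levels $2\le d\le h$. It therefore passes through $w_{ih},\dots,w_{iH}$. By (3), none of $w_{ih},\dots,w_{i,H-1}$ is zero.

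Take $u_i^\chi=(k+1)w_{i0}/2$ for $i<k$, and choose $u_k^\chi$ to make the sum zero. All coordinates are at most $(k^2-1)4^{-k}W\le W/2$ in absolute value. By (5) this point has the stated properties.

If $\chi(u)=\chi$, the numbers $\bar w_{id}(u)$ obey the same backward recursion with the same signs. So on each of the levels $h,\dots,H$ they differ from those of $u^\chi$ by $|\bar w_{iH}(u)|$. The same holds on level $H+1$. The midpoints differ by $|\bar\mu_i|\le|U|/2$. □

**The circuit.** A *comparator* on nodes $y,y'$ has two new nodes. The node $y\vee y'$ is constrained to be at least $y$ and $y'$, and the node $y\wedge y'$ to be at most both. The comparator is *exact* if these equal the maximum and the minimum. Comparators are arranged in layers. One in layer $e$ has energy $\omega_e\,(y\vee y'-y\wedge y')$. We add at most $\kappa$ comparators, as follows.

1. Within layers $1,\dots,k$, two chains of $k-2$ comparators form the nodes
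$$\theta^+=\bigwedge_{i<k}q_{i,H+1},\qquad \theta^-=\bigvee_{i<k}p_{i,H+1}.$$
2. For each input $X_{id}$ and each $y\in\{p_{id},q_{id}\}$, form $y\wedge\theta^+$ in layer $k+1$ and $\hat y=(y\wedge\theta^+)\vee\theta^-$ in layer $k+2$. The pair $(\hat p_{id},\hat q_{id})$ represents $X_{id}$.
3. A negation swaps the members of a pair. An AND gate of depth $e$ with input pairs $(x,x')$ and $(y,y')$ gets four comparators in layer $k+2+e$, on $(x,y)$, $(x,y')$, $(x',y)$ and $(x',y')$. It is represented by the pair $(x\wedge y,\ x'\vee y')$.

If $(o,o')$ represents the output of $\Phi$, we add the *output term* $o-\theta^-$ to the energy.

Let $G$ be the energy of all comparators plus the output term, when all comparators are exact. It is a function of the potentials on levels $h,\dots,H+1$ of the reading ladders. Let $\omega_*$ be twice the sum, over the AND gates, of the weight of the gate's layer.

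**Lemma 4.** *(a) For fixed ladder potentials, the energy is least when all comparators are exact. The function $G$ is $\omega_0$-Lipschitz in the maximum norm.*

*(b) If $\rho\le R/8$, the AND gates and the output term together contribute*

$$\big(\omega_*+\Phi(\chi(u))\big)\max(\theta^+-\theta^-,0)$$

*to $G$.*

*Proof.* (a) The absolute values of the coefficients in the output term and in the layers after $e$ add up to at most $2+2\kappa\sum_{e'>e}\omega_{e'}=\omega_e$. For $e=0$ this gives the Lipschitz bound.

Work backwards through the layers. Suppose that those after $e$ are exact and that layer $e$ has total slack $\sigma$. Making layer $e$ exact saves $\omega_e\sigma$. Keeping the later layers exact, we move each potential by at most $\sigma$, at a cost of at most $\omega_e\sigma$. All potentials stay in $[-W,W]$.

(b) If $\theta^+\le\theta^-$, all pairs equal $(\theta^-,\theta^-)$ and the contribution is zero. Let $\theta^+>\theta^-$. By (3) and $\bar w_{i,H+1}=|\bar w_{iH}|-R/2$,

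$$\max(\bar p_{id},\bar q_{id})\ge\bar q_{i,H+1}+R/4,\qquad \min(\bar p_{id},\bar q_{id})\le\bar p_{i,H+1}-R/4 .$$

Since $\rho\le R/8$, it follows that $p_{id}\ge\theta^+$ and $q_{id}\le\theta^-$ if $X_{id}$ is true in $\chi(u)$. The roles are reversed if it is false. So a true input has the pair $(\theta^+,\theta^-)$ and a false one has $(\theta^-,\theta^+)$. By induction the same holds for every gate. Exactly two of the four comparators of an AND gate have unequal inputs, and the formula follows. □

In the tight state of $u^\chi$ we have $\theta^\pm=\pm R/4$ and $|w_{id}|\ge R$ for every input. The comparators of step 1 then have zero energy. Those of step 2 contribute

$$\omega_{k+1}|w_{id}|+\omega_{k+2}\big(|w_{id}|/2+R/4\big)$$

for input $X_{id}$. Moreover $|w_{id}|=w_{i,d+1}+a_{d+1}$. In this state, therefore, $G=\ell+\Phi(\chi)R/2$, where

$$\ell=\omega_*R/2+\sum_{i<k}\ \sum_{h\le d<H}\Big[(\omega_{k+1}+\tfrac12\omega_{k+2})(w_{i,d+1}+a_{d+1})+\omega_{k+2}R/4\Big].$$

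The function $\ell$ is affine in the potentials. The absolute values of its coefficients add up to at most $3\nu\omega_1\le\omega_0$.

We complete the linear program by subtracting $\ell+\omega_0\sum_{i<k}(w_{i,H+1}+R/2)$ from the energy. The function

$$\hat G=G-\ell-\omega_0\sum_{i<k}(w_{i,H+1}+R/2)$$

is $K$-Lipschitz. Let $\bar G(u)$ be its value in the tight state of $u$. Let $\Gamma(u)$ be the least energy of a state with terminal potentials $u$. This is a convex polyhedral function on $\mathcal U$.

Two circuits have the *same shape* if they have the same inputs and the same number of AND gates at each depth.

**Lemma 5.** *(a) $Q(u)+\bar G(u)-R/8\le\Gamma(u)\le Q(u)+\bar G(u)$.*

*(b) $\bar G(u^\chi)=\Phi(\chi)R/2$, and $\bar G(u)\le\Phi(\chi(u))R/2+K|U|/2$ for all $u\in\mathcal U$.*

*(c) Let $\Phi_0$ be unsatisfiable and of the same shape as $\Phi$, with least energy $\Gamma_0$. Then $\Gamma(u)\ge\Gamma_0(u)$, with equality whenever $\Phi(\chi(u))=0$.*

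*Proof.* (a) The tight state gives the upper bound. By Lemmas 2 and 4(a), every state has energy at least

$$Q(u)+\bar G(u)-2k^2+\frac{\rho^2}{J+1}-K\rho. \tag{6}$$

The lower bound follows from $2k^2+(J+1)K^2/4\le JK^2$ and (1).

(b) In a tight state the last sum in $\hat G$ equals $\sum_{i<k}|\bar w_{iH}|$. This gives the value at $u^\chi$. Since $G-\ell$ is $2\omega_0$-Lipschitz, Lemma 3 gives

$$\bar G(u)\le\Phi(\chi(u))R/2+\omega_0|U|+\omega_0\max_{i<k}|\bar w_{iH}|-\omega_0\sum_{i<k}|\bar w_{iH}| ,$$

which implies the claim.

(c) If $\rho>(J+2)K$, then $\rho^2/(J+1)-K\rho>K^2\ge2k^2$, so (6) exceeds $\Gamma(u)$. Every minimizing state thus has $\rho\le(J+2)K\le R/8$. Hence $\Gamma(u)$ and $\Gamma_0(u)$ are minima over the same set of ladder potentials, namely those with $\rho\le R/8$. By Lemma 4(b), the two functions being minimized differ there by $\Phi(\chi(u))\max(\theta^+-\theta^-,0)$. □

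**The transportation problem.** Write $\pi_b$ for the potential of node $b$. The constraints above, including the bounds on the potentials, form a list

$$\pi_{j^+}-\pi_{j^-}\le l_j\qquad(j=1,\dots,n),\qquad l_j\ge0 .$$

Let $n_b$ be the number of constraints with $j^+=b$. The bounds ensure $n_b\ge1$.

For a node other than the ground and the terminals, let $\lambda_b$ be its coefficient in the energy. These coefficients sum to zero, and the terminals do not occur in the energy. Take $S_i=2AW$ for $i\le k$. For $z\in\Omega$ define $\lambda(z)$ by giving terminal $i$ the coefficient $z_i-AW$ and keeping the other $\lambda_b$. Then

$$\sum_{b\ne0}|\lambda_b(z)|\le8k^2W+K+kAW\le\Lambda:=10k^2W .$$

The instance $[\mathrm P_\Phi]$ is as follows.

- Each constraint $j$ is a customer with demand $\Lambda$, unit shortage cost $\xi=2W$ and unit holding cost 1.
- At each node $b\ne0$ there is a factory with zero cost and capacity $\Lambda n_b+\lambda_b(0)$.
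- At the ground there is a factory with unit cost $W$ and capacity $n\Lambda$.
- At terminal $i$ there is also a factory with capacity $2AW$ and the increasing concave cost
$$g_i(z_i)=\tfrac32Wz_i-\frac{z_i^2}{4A}.$$
- Shipping a unit to customer $j$ costs $0$ from node $j^+$, $l_j$ from node $j^-$, and $2W$ from any other node.

**Lemma 6.** *For a constant $C_1$ depending only on the shape of $\Phi$,*

$$\varphi(z)=C_1-W\sum_iz_i-\min_{u\in\mathcal U}\Big\{\Gamma(u)+\sum_i(z_i-AW)u_i\Big\}\qquad(z\in\Omega).$$

*Proof.* Write $\lambda=\lambda(z)$, and let the state $\pi$ minimize $\lambda\cdot\pi$. By linear programming duality there is a flow $\zeta\ge0$ with

$$\sum_{j^-=b}\zeta_j-\sum_{j^+=b}\zeta_j=\lambda_b\quad(b\ne0),\qquad \sum_jl_j\zeta_j=-\lambda\cdot\pi .$$

As $l\ge0$, we may take $\zeta$ acyclic, and then $\zeta_j\le\sum_b|\lambda_b|\le\Lambda$. Send customer $j$ the amount $\zeta_j$ from $j^-$ and $\Lambda-\zeta_j$ from $j^+$. Node $b\neq0$ then ships $\Lambda n_b+\lambda_b$. This is the capacity of its zero-cost factory, plus $z_i$ at terminal $i$. The ground ships $\Lambda n_0-\sum_b\lambda_b$. Apart from $g$, this plan costs

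$$W\Lambda n_0-W\sum_b\lambda_b-\lambda\cdot\pi. \tag{7}$$

Conversely, put $P_b=W+\pi_b\in[0,2W]$. Shipping a unit from node $b$ to customer $j$ costs at least $P_{j^+}-P_b$. Also $f_j(y)\ge P_{j^+}(\Lambda-y)$, and $P_0$ is the unit production cost at the ground. Apart from $g$, every plan with production levels $z$ therefore costs at least

$$\Lambda\sum_jP_{j^+}-\sum_{b\ne0}P_b(\Lambda n_b+\lambda_b),$$

which equals (7). So $\varphi(z)$ equals (7).

Finally, $\sum_b\lambda_b=\sum_i(z_i-AW)$, and $\lambda\cdot\pi$ is the minimum in the statement less the constant term of the energy. That term and $n_0$ depend only on the shape. □

**Proposition 3.** *Let $C=C_1+kAW^2/4$. If $\Phi$ is satisfiable, then $v^*\le C-R/3$. Otherwise $v^*\ge C-R/12$.*

*Proof.* The substitution $z_i=A(W-2u_i')$ maps $\mathcal U$ onto $\Omega$. By Lemma 6,

$$\varphi(z)+g(z)-C=\max_{u\in\mathcal U}\big\{A|u|^2-\Gamma(u)-A|u-u'|^2\big\}. \tag{8}$$

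Suppose $\Phi$ is unsatisfiable, and take $u=u'$. By Lemma 5(a,b), the right side is at least $BU^2-K|U|/2\ge-K^2/8\ge-R/12$.

Suppose $\Phi(\chi)=1$, and choose $u'=u^\chi$. Its coordinates sum to zero, so

$$A|u-u'|^2-BU^2=Q(u-u')\ge|u-u'|^2 .$$

Also $\bar G(u)\ge R/2-K|u-u'|$. By Lemma 5(a), the expression in braces in (8) is at most

$$-|u-u'|^2+K|u-u'|-R/2+R/8\le K^2/4-3R/8\le-R/3 .\qquad\square$$

Put $\varepsilon_\Phi=R/(10\Delta)$. The instance has $m,n=O(J+\kappa)$ and $\Delta=\Theta(nW^2)$, where $W=2^{2k+D}R$. If $\Phi$ has polynomial size and polylogarithmic depth, then $\log K$ and $r$ are polylogarithmic in $\nu$. In that case the instance and $C$ can be computed in time polynomial in $\nu$, and

$$1/\varepsilon_\Phi=4^{D+o(D)},\qquad\text{so that}\qquad \varepsilon_\Phi^{-(k-1)/2}=2^{\nu+o(\nu)} . \tag{9}$$

**Theorem 2.** *Fix $k\ge2$ and $\delta>0$, and let $\varepsilon$ be sufficiently small. Suppose a decomposition method, possibly randomized, makes at most $q$ calls and returns an $\varepsilon$-optimal point with probability at least $1/2$ on every instance. Then*

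$$q\ge\varepsilon^{-(k-1)/2+\delta}.$$

*This holds already for instances with $O(\log(1/\varepsilon))$ factories and customers.*

*Proof.* For an assignment $\chi$, form a balanced AND tree of the $\nu$ literals true under $\chi$. Join its output, by one more AND gate, with the first of these literals. The resulting circuit $\Phi_\chi$ is satisfied only by $\chi$. Negating that last literal in one such circuit gives an unsatisfiable circuit $\Phi_0$. All these circuits have the same shape. They therefore share $C$, $\varepsilon_\Phi$ and all data given to the method.

Take the largest $D$ with $\varepsilon_\Phi\ge\varepsilon$. By (9), $2^\nu=\varepsilon^{-(k-1)/2+o(1)}$. Moreover $m,n=O(D)=O(\log(1/\varepsilon))$.

For each possible call $(M,\gamma)$ fix a saddle point $(\tilde z,\tilde u)$ of

$$C_1+\gamma\cdot z-W\sum_iz_i-\Gamma_0(u)-\sum_i(z_i-AW)u_i ,$$

minimized over $z\in M$ and maximized over $u\in\mathcal U$. One exists because the function is continuous, linear in $z$ and concave in $u$. By Lemma 6, $\tilde z$ and the saddle value are a correct answer for $\Phi_0$.

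Let $\chi\ne\chi(\tilde u)$, and replace $\Gamma_0$ by the least energy for $\Phi_\chi$. By Lemma 5(c), the function does not increase anywhere, and it is unchanged at $u=\tilde u$. So $(\tilde z,\tilde u)$ remains a saddle point with the same value. The answer is thus correct for all $\Phi_\chi$ with at most one exception. Let every instance give this answer whenever it is correct.

Fix the random choices of the method and run it on $\Phi_0$. Let $z$ be its output, and add a call with $M=\{z\}$. For all but $q+1$ assignments $\chi$, the run on $\Phi_\chi$ is identical and $z$ has the same cost. That cost is at least $C-R/12$, so by Proposition 3 the point $z$ is not $\varepsilon$-optimal for $\Phi_\chi$. Averaging over $\chi$ and the random choices gives $(q+1)2^{-\nu}\ge1/2$. □

**Theorem 3.** *Fix $k\ge2$ and $0<\delta<(k-1)/2$. Suppose that $v^*$ can be computed to within $\varepsilon\Delta$ in time $L^{O(1)}\varepsilon^{-(k-1)/2+\delta}$ for instances with $k$ identical concave quadratic production costs, any number of linear factories, and deterministic demand. Then satisfiability of circuits of polynomial size and polylogarithmic depth can be decided in time*

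$$2^{(1-2\delta/(k-1))\nu+o(\nu)} .$$

*In particular, (H) and the strong exponential time hypothesis are then false.*

*Proof.* Rewrite the circuit with AND gates and negations, and add unused inputs until $k-1$ divides $\nu$. Apply the algorithm to $[\mathrm P_\Phi]$ with $\varepsilon=\varepsilon_\Phi$. By Proposition 3, the result is at most $C-14R/60$ if $\Phi$ is satisfiable, and at least $C-11R/60$ otherwise. The time bound follows from (9). □

*Remark 1.* Theorem 3 also holds for demands with densities and differentiable $f_j$, as considered in [8]. Make each demand uniform on the interval of radius $1/(n\xi)$ about $\Lambda$. The cost of any plan changes by at most 1, which does not close the gap $R/20$ in the proof.

*Remark 2.* The experiments in [8] use a relative tolerance. In $[\mathrm P_\Phi]$ all costs are nonnegative, and producing nothing costs $\xi n\Lambda\le\Delta$. Hence $0\le v^*\le\Delta$, and both lower bounds also hold when the permitted error is $\varepsilon v^*$.

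## 5. Relations to previously known results

**I.** Rectangular partitioning for separable nonconvex programs goes back to Falk and Soland [6]. Holmberg and Tuy [8] prove convergence for [P], including fixed charges, but give no rate. The exponent $k/2$ appears in Vavasis's approximation scheme [17] for quadratic programs with $k$ negative eigenvalues. For [P] it follows by enumerating the pieces of a piecewise linear approximation. Such approximations are analyzed by Rote [14] and by Magnanti and Stratila [11], and Proposition 1 is of this standard kind. Proposition 2 is an instance of Topkis's lattice argument [15]. Theorem 1 combines these facts with the matrix searching of [2].

**II.** Tuy, Ghannadan, Migdalas and Värbrand [16] solve the problem with deterministic demand in strongly polynomial time when the *total* number of factories is fixed. The growing number of linear factories in Theorem 3 is therefore necessary. Pardalos and Vavasis [13] show that one concave quadratic term makes optimization over a general polytope NP-hard. Their result neither concerns transportation constraints nor determines an exponent. We know of no published lower bound on the accuracy exponent of [P].

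**III.** Several ingredients of Section 4 are borrowed. The ladder is a version, in node potentials, of the counting networks of Zadeh [19] and of Disser and Skutella [4]. The latter encode Partition in such a network and deduce hardness results for parametric flows. Theirs is the closest earlier construction. The identity in Lemma 1 is Yarotsky's sawtooth expansion of the square [18]. Its linear relaxation and its relation to Gray codes are studied by Beach, Hildebrand and Huchette [3].

Evaluating a circuit by geometrically decreasing penalty weights is a familiar device; see, for example, [7]. Lemma 6 adapts the usual passage from transshipment to transportation. The hidden optimum in Theorem 2 follows the pattern of oracle lower bounds in [12].

What we add is the frame, which gives $k-1$ independent ladders a common midpoint, and the balanced comparators, whose energy reveals only the output of the circuit. Together they use $4^{D+o(D)}$ in reciprocal accuracy to encode $(k-1)D$ bits, which is the rate needed to match Theorem 1.

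## 6. Illustrative example

The following simple case of the cluster effect [5] shows that no change of branching rule brings the method of [8] down to the optimal exponent.

Let $m=n=k$, $S_i=1$ and $g_i(z)=z-z^2/2$. Let $c_{ii}=0$, and $c_{ij}=1$ for $i\ne j$. Each demand is uniform on $[0,2]$, with unit shortage and holding costs equal to 1. Then $f_j(y)=1-y+y^2/2$ on $[0,2]$, and $\Delta=k$.

For any plan with production levels $z$, convexity gives

$$\sum_jf_j(y_j)\ge\sum_jf_j(z_j)+\sum_{i,j}x_{ij}(z_j-z_i)\ge\sum_jf_j(z_j)-\sum_{i,j}c_{ij}x_{ij}.$$

Hence $\varphi(z)=\sum_jf_j(z_j)$, and $\varphi+g\equiv k$.

On a rectangle with side lengths $b_1,\dots,b_k$, replacing each $g_i$ by its chord gives the bound $k-\sum_ib_i^2/8$. The rectangle can be discarded only if $\sum_ib_i^2\le8k\varepsilon$. By the inequality of arithmetic and geometric means, its volume is then at most $(8\varepsilon)^{k/2}$. The discarded rectangles must cover the unit cube, so at least $(8\varepsilon)^{-k/2}$ are needed.

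For $k=2$, this is of the order of $1/\varepsilon$ rectangles, whereas Algorithm 1 solves $O(1/\sqrt\varepsilon)$ subproblems on every instance.

## 7. Conclusions

With $k\ge2$ concave production costs and an unrestricted number of linear factories, the optimal accuracy exponent for decomposition methods is $(k-1)/2$. Rectangular branch and bound with chord bounds misses it by at least one half, and matrix searching attains it. Under (H), full access to the network does not lower the exponent.

These are worst-case statements, and they do not conflict with the small search trees reported in [8]. They leave open the best joint dependence on $m$ and $\varepsilon$ when every factory is counted in the dimension. They also leave open the case of Euclidean transportation costs and widely spread demand, as in the test problems of [8].
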